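# ON THE NUMBER OF LIMIT STATES OF GLOBALLY AND RAPIDLY CONVERGENT METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Stationary iterations are considered for linear programs with $n$ non-negative variables. Any number of auxiliary variables is allowed, and a step uses arithmetic operations and at most $r$ comparisons or square roots. A *limit state* is a fixed point at which these operations are non-singular and the local convergence factor is less than one. Suppose that no limit state gives a wrong answer, and that every non-degenerate problem has a limit state whose factor is bounded away from one independently of the data. It is proved that some problems then have at least $2^{n-r}$ limit states. A rational iteration in squared variables is constructed which attains this bound to within a factor of two. On solvable problems it converges from every starting point with non-zero components, with a polynomial bound on the number of steps. On non-degenerate problems it converges quadratically.

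## INTRODUCTION

Interior point methods solve linear programs in $O(\sqrt nL)$ iterations [1], and this bound can be combined with quadratic convergence [2] (see also [3]). The iterates of such methods are kept in a prescribed region, and fast convergence is obtained by a search for the step length.

Evtushenko and Zhadan [4] proceed differently. They remove the sign constraints by a surjective transformation, such as $v=w^2/4$, and then express the resulting methods in the original variables. Each method is a single formula which is smooth at the solution. Their barrier-projection method converges globally under additional assumptions, but its convergence factor tends to one as a basic variable tends to zero. Their barrier-Newton method converges quadratically, but only locally. This raises the question of whether one formula can have both advantages.

For roots of polynomials, Smale [5] asked whether a rational iteration can converge for an open dense set of data and starting points. McMullen [6] showed that it cannot over the complex numbers in degree four or more, and Shub and Smale [7] showed that it can if conjugation is allowed. In linear programming the difficulty is different. Every basic solution is a rational function of the data, and the iteration must tell which of them is optimal.

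Our aim is to settle the question for methods that are non-singular at their limit. Global and quadratic convergence can be combined in a rational formula, but not if the limit is a rational function of the data, as it is in the original variables. More precisely, a method which has no false limit states and a data-independent convergence factor must pay for each sign constraint. The price is one comparison, one square root, or a doubling of the number of limit states. The transformation $v=w^2$ pays in the third way, provided that the variables $w$ are retained.

The closest earlier lower bounds known to us concern the number of tests needed to verify that several numbers are positive [8, 9]. The changes of sign used in our proof come from the theory of fans of orderings [10]. The additional observation here is that they preserve attraction with a uniform factor, so that the argument applies to infinite processes which make no tests. Our construction uses the self-dual embedding of [11], a multiplicative Newton correction of the kind studied in [12], and squared variables as in [4, 13]. Its iteration bound has the classical order. What is new is that this bound and quadratic convergence are obtained from almost every starting point by one rational map.

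The class of methods is defined in Section 1, and the lower bound is proved in Section 2. It makes no assertion about methods that are singular at their limit, as many path-following methods are. In Section 3 we show that a superlinearly convergent rational method without false limit states represents the positive variables as sums of squares. The new method is described in Section 4, and its convergence is proved in Section 5. Exact real arithmetic is assumed throughout.

## 1. STATIONARY METHODS AND THEIR LIMIT STATES

We consider the pair of problems

$$\min c^\top x,\qquad Ax=b,\quad x\ge0, \tag{1.1}$$

$$\max b^\top u,\qquad v=c-A^\top u\ge0, \tag{1.2}$$

where $A$ is an $m\times n$ matrix of rank $m<n$. The pair is *non-degenerate* if it has solutions $x_*,u_*$ such that $x_*+v_*>0$ and the columns of $A$ corresponding to the positive components of $x_*$ form a basis of $\mathbb R^m$. The vector of ones is denoted by $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and elementary functions of vectors are taken componentwise.

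For the lower bound it is enough to fix $A=[B\ N]$, with $B$ non-singular, and to take

$$b=Bt^B,\qquad c=(0,t^N). \tag{1.3}$$

Any $d$ of the $n$ components of $(t^B,t^N)$ are allowed to vary. They form the vector $t=(t_1,\dots,t_d)$, and the other components are fixed and positive. The *basic pair*

$$x=(t^B,0),\qquad u=0 \tag{1.4}$$

is the unique pair of solutions if $t>0$. It is not a pair of solutions if some $t_i<0$.

A *method* consists of an iteration and a rule for reading off the answer:

$$z_{k+1}=T(z_k,t),\qquad (x_k,u_k)=\pi(z_k,t),\qquad z_k\in\mathbb R^\nu. \tag{1.5}$$

The dimension $\nu$ is arbitrary, so the state may contain multipliers, earlier iterates and step parameters. The maps $T$ and $\pi$ are computed by a finite program without loops, which may depend on $A$ in any way. It may use:

- real constants and the four arithmetic operations;
- finitely many auxiliary functions, each real-analytic on an open set;
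- branching on the sign of a computed number, and extraction of square roots, with at most $r$ operations of these two kinds on any path.

A method which uses only operations of the first group is called *rational*.

A point $(z,t)$ is *regular* if all divisors and tested numbers are non-zero, all radicands are positive, and the auxiliary functions are defined. The maps $T$ and $\pi$ are analytic near such a point. A regular fixed point $z=T(z,t)$ is a *limit state* if the spectral radius $\rho(z,t)$ of $T_z(z,t)$ is less than one. We call $\rho$ its *factor*. A limit state is *correct* if $\pi(z,t)$ is a pair of solutions of (1.1), (1.2), and *false* otherwise.

**Lemma 1.** *If a method has a false limit state, then for a non-empty open set of pairs $(z_0,t)$ its answers converge to a point which is not a pair of solutions.*

**Proof.** Near the limit state, $T(\cdot,t)$ is a contraction of a small ball in a suitable norm. This remains true for nearby $t$, and the fixed point depends continuously on $t$. The optimality conditions define a closed set of triples $(t,x,u)$, so the answer remains wrong. □

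Thus a method whose answers never converge to a wrong point, or fail only on a nowhere dense set of pairs $(z_0,t)$, has no false limit states.

We impose one condition on the auxiliary functions. It is vacuous if none are used.

**Condition 1.** *At the correct limit states with $t\in(0,1)^d$, the arguments of each auxiliary function stay in a fixed compact subset of its domain.*

The limit states themselves need not be bounded, and $T$ may be singular when some $t_i=0$.

## 2. A LOWER BOUND FOR THE NUMBER OF LIMIT STATES

We shall run the method on infinitesimal data. Order $\mathbb Q^d$ by calling a vector positive if its last non-zero component is positive. Let $\mathcal K_d$ be the field of formal series

$$a=\sum_\gamma a_\gamma\mathbf t^\gamma,\qquad a_\gamma\in\mathbb R,\qquad \mathbf t=(\mathbf t_1,\dots,\mathbf t_d),$$

whose support is well ordered and lies in $q^{-1}\mathbb Z^d$ for some positive integer $q$. Put $\mathcal K_0=\mathbb R$.

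The least exponent of $a\ne0$ is denoted by $\operatorname{ord}a$, and the sign of $a$ is that of the corresponding coefficient. Thus $\mathbf t_j$ is positive and smaller than every positive element of $\mathcal K_{j-1}$. A series without negative exponents is *finite*, and its constant term is its *standard part*. An analytic function is evaluated at a finite argument by its Taylor series at the standard part.

A set is *definable* if it is described by a first-order formula involving polynomials and restrictions of analytic functions to compact boxes inside their domains. We use two known facts.

1. Such a formula with parameters in $\mathcal K_i$ is true in $\mathcal K_i$ if and only if it is true in $\mathcal K_j$, $j\ge i$ (*transfer*).
2. A definable subset of the line is a finite union of points and intervals.

The second fact is proved in [14]. The first follows from [15, Section 2], because $\mathcal K_j$ is a subfield of the full field of generalized power series and is closed under restricted analytic functions and roots of positive elements. Without auxiliary functions, only Tarski's theorem for real closed fields [16] is needed.

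For a positive integer $q$ we introduce the open set

$$\Pi_q=\{t\in\mathbb R^d:\ 0<t_1<1/q,\quad 0<t_j<t_{j-1}^{\,q},\ \ 2\le j\le d\}.$$

These sets decrease as $q$ increases.

**Lemma 2.** *If the formula defining a set $S\subset\mathbb R^d$ is satisfied by $\mathbf t$ in $\mathcal K_d$, then $S\supset\Pi_q$ for some $q$.*

**Proof.** Fix the first $d-1$ coordinates at $\mathbf t_1,\dots,\mathbf t_{d-1}$. By the two facts, there is a positive $a\in\mathcal K_{d-1}$ such that the formula is true throughout the interval $0<t_d<a$, or false throughout it. By transfer the same holds in $\mathcal K_d$. Since $0<\mathbf t_d<a$, the formula is true on this interval.

This proves the lemma for $d=1$. If $d>1$, then $a>\mathbf t_{d-1}^{\,q}$ for some $q$. It remains to apply the induction hypothesis to the set of those $(t_1,\dots,t_{d-1})$ for which $t\in S$ whenever $0<t_d<t_{d-1}^{\,q}$. □

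**Theorem 1.** *Let method* (1.5) *satisfy Condition* 1. *Then there is a $q$ for which at least one of the following holds:*

*(a) there is a vector $\sigma\in\{-1,1\}^d$, $\sigma\ne e$, such that for every $t\in\Pi_q$ the problem with data $\sigma t$ has a false limit state, whose answer is its basic pair;*

*(b) for every $t\in\Pi_q$ there are at least $2^{d-r}$ correct limit states;*

*(c) for every $t\in\Pi_q$, all correct limit states have $\rho\ge1-t_1^{1/q}$.*

**Proof.** For each auxiliary function choose finite unions of compact boxes $Q\subset\operatorname{int}Q'$ in its domain, with $Q$ containing the arguments mentioned in Condition 1. Restrict the function and its first derivatives to $Q'$. The assertions below then become first-order formulae.

For $t\in(0,1)^d$, let $G(t)$ be the supremum of $1-\rho$ over the correct limit states, with $G(t)=0$ if there are none. This function is definable. If $G(\mathbf t)$ is zero or infinitesimal, then $G(\mathbf t)\le\mathbf t_1^{1/q}$ for some $q$, and Lemma 2 gives (c).

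Otherwise there are a real number $\rho_0<1$ and a correct limit state $z\in\mathcal K_d^\nu$ for the data $\mathbf t$ with $\rho\le\rho_0$. Run the program at $(z,\mathbf t)$. Let $\Lambda$ be the group generated by $\mathbb Z^d$, the supports of the components of $z$, and the supports of all computed numbers. There are finitely many such series, so

$$\mathbb Z^d\subset\Lambda\subset q_0^{-1}\mathbb Z^d$$

for some $q_0$. Hence $\Lambda$ is free of rank $d$ and has exactly $2^d$ characters $\chi:\Lambda\to\{-1,1\}$.

For a series with support in $\Lambda$ put

$$a^\chi=\sum_\gamma\chi(\gamma)a_\gamma\mathbf t^\gamma. \tag{2.1}$$

This is an automorphism of the field of such series. It fixes real numbers and preserves finiteness and standard parts. It also commutes with Taylor series, and therefore with the auxiliary functions and their derivatives. Moreover,

$$\operatorname{sign}a^\chi=\chi(\operatorname{ord}a)\operatorname{sign}a. \tag{2.2}$$

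Let $\mathcal X$ be the group of characters such that $\chi(\operatorname{ord}a)=1$ whenever $a$ is a tested number or the value of an extracted square root. There are at most $r$ such conditions, so $|\mathcal X|\ge2^{d-r}$.

Take $\chi\in\mathcal X$ and run the program at $(z^\chi,\mathbf t^\chi)$. By induction on the operations, it follows the same path and computes $a^\chi$ in place of each $a$. Indeed, the tests have the same outcomes by (2.2). The number $(\sqrt a)^\chi$ is positive and has square $a^\chi$. Divisors remain non-zero. The arguments of the auxiliary functions change infinitesimally and so lie in $\operatorname{int}Q'$.

Thus $z^\chi$ is a regular fixed point for the data $\mathbf t^\chi$. Since (1.4) is affine in $t$, its answer is the basic pair for these data.

By the chain rule, $T_z(z^\chi,\mathbf t^\chi)=T_z(z,\mathbf t)^\chi$. The entries of these matrices need not be finite. However, the real monic polynomials of degree $\nu$ with all roots of modulus at most $\rho_0$ form a compact set. Hence the characteristic polynomial of $T_z(z,\mathbf t)$ has finite coefficients, and its standard part belongs to this set.

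The characteristic polynomial of $T_z(z^\chi,\mathbf t^\chi)$ has the same standard part. Having all roots of modulus less than one is an open condition, so $z^\chi$ is a limit state.

We have $\mathbf t^\chi=\sigma\mathbf t$, where $\sigma_i$ is the value of $\chi$ on the $i$th unit vector. If $\sigma\ne e$ for some $\chi\in\mathcal X$, Lemma 2 gives (a).

In the remaining case all the $z^\chi$, $\chi\in\mathcal X$, are correct limit states for the same data $\mathbf t$. They are distinct. For if $z^\chi=z^{\chi'}$, the two runs compute the same numbers, so $\chi$ and $\chi'$ agree on all the generators of $\Lambda$. Lemma 2 now gives (b). □

**Corollary 1.** *Let a method satisfying Condition* 1 *have no false limit states for $t$ near zero. Suppose that, for some $\rho_0<1$, it has a limit state with $\rho\le\rho_0$ for a dense set of $t\in(0,1)^d$. Then it has at least $2^{d-r}$ limit states on an open set of data. In particular, if it never has more than one limit state, then $r\ge d$.*

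**Corollary 2.** *Let a method satisfying Condition* 1 *have no false limit states, and fewer than $2^{d-r}$ limit states for each $t>0$. Let $A$ and the fixed data be rational. Then for each integer $L\ge1$ there is a non-degenerate problem of binary length $O(L)$ at which every limit state has $\rho\ge1-2^{-L}$. The constant in $O(L)$ depends on the method and the fixed data.*

For Corollary 2, take $t_1=2^{-qL}$ and $t_j=t_{j-1}^{\,q+1}$ in (c).

The choice $d=n$ gives the bound $2^{n-r}$. Here false limit states are excluded for unsolvable problems as well.

If only solvable problems are counted, at most a factor of two is lost. Take $B=I$, let the first row of $N$ consist of ones and its other entries equal $-1$, and fix $t^B_1=1$. Then $d=n-1$, and the feasible set of (1.1) is non-empty and bounded for all small $t$.

We can also vary only $b$, so that $d=m$. The vertex $u=0$ is then non-optimal whenever some $t_i<0$. The bound $2^{m-r}$ therefore holds even for methods which return only $u$.

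The number $2^n$ cannot be increased. Indeed, consider Newton's method for the system

$$Ap^2=b,\qquad A^\top u+w^2=c,\qquad pw=0. \tag{2.3}$$

Its regular fixed points are the non-singular real roots, and all of them give solutions. A non-degenerate problem has exactly $2^n$ such roots. This gives no guarantee of convergence from distant points, which is the subject of Sections 4 and 5.

Condition 1 cannot be omitted either. Newton's method for $\exp z=t$, with answer (1.4), has one limit state if $t>0$ and none otherwise.

## 3. RATIONAL METHODS AND THE QUADRATIC TRANSFORMATION

For rational methods, superlinear convergence on one open set of data already forces squares to appear.

**Theorem 2.** *Let a rational method have no false limit states. Let $z(t)$ be a continuous family of limit states with $\rho=0$, defined on a connected open set of positive $t$. Then every $t_i$ is a sum of squares of rational functions of $t$ and $z(t)$. In particular, $z(t)$ is not a rational function of $t$.*

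**Proof.** By the implicit function theorem $z(t)$ is analytic. Hence $t$ and $z(t)$ generate a field $F$ of meromorphic functions over $\mathbb R$. Suppose that $t_i$ is not a sum of squares in $F$. By Artin's theorem [16, Chapter 1], $F$ has an ordering in which $t_i<0$.

In the real closure of this ordered field, the following conditions are satisfied together: all divisors are non-zero, $T(z,t)=z$, $T_z(z,t)^\nu=0$, the answer is the basic pair, and $t_i<0$. By Tarski's theorem they can be satisfied in $\mathbb R$. This gives a false limit state, which is a contradiction.

Finally, $t_i$ changes sign on $\mathbb R^d$, and so is not a sum of squares in $\mathbb R(t)$. □

The numbers $t_i$ are positive components of $x_*$ and $v_*$, so the theorem explains the form of (2.3).

With the quadratic transformation, the barrier-Newton method of [4] is rational and has the limit state $u_*$. It therefore has false limit states. So does every rational modification of it which keeps $\rho=0$ and whose limit state consists of rational functions of $x_*$, $u_*$ and the data. The best factor for limit states of this kind can also be determined.

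**Theorem 3.** *Let $d=1$, and let a rational method have no false limit states. Suppose that a rational function $z(t)$ is a limit state for all small $t>0$. Then $\rho(z(t),t)\ge1-Ct$ for some $C$ and all small $t>0$.*

**Proof.** All numbers computed at $(z(t),t)$ are rational functions of $t$. Hence, for small $t<0$ also, $z(t)$ is a regular fixed point whose answer is the basic pair. Since there are no false limit states, $\rho\ge1$ for these $t$.

The coefficients of the characteristic polynomial of $T_z$ are rational in $t$ and bounded for small $t>0$. They are therefore analytic at zero, and at $t=0$ the polynomial has a root of modulus one. Let its multiplicity be $j$. The product of the $j$ nearby roots is analytic in $t$. Thus $\rho\ge\rho^j\ge1-Ct$ for small $t>0$. □

The barrier-projection method of [4], with the quadratic transformation and a constant step $\alpha$, has the eigenvalues $1-\alpha x_{*i}$ for the basic indices $i$. By Theorem 3, this dependence on a small basic variable is of the best possible order in the class just considered.

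## 4. A RATIONAL METHOD IN SQUARED VARIABLES

From now on $b$ and $c$ are arbitrary. Put $l=n+1$, $\bar b=b-Ae$, $\bar c=c-e$ and $\bar c_0=c^\top e+1$. The self-dual embedding of [11] is the linear system

$$
\begin{aligned}
Ax-b\tau+\bar b\vartheta&=0, &\qquad -A^\top u+c\tau-\bar c\vartheta&=v,\\
b^\top u-c^\top x+\bar c_0\vartheta&=\kappa, &\qquad -\bar b^\top u+\bar c^\top x-\bar c_0\tau&=-l.
\end{aligned} \tag{4.1}
$$

Write $y=(x,\tau)$ and $s=(v,\kappa)$. Let $\mathcal A\subset\mathbb R^{2l}$ be the affine set of pairs $(y,s)$ occurring in solutions of (4.1), and let $\mathcal L$ be its direction space. We have $(e,e)\in\mathcal A$, with $u=0$ and $\vartheta=1$. Skew-symmetry gives, for points of $\mathcal A$,

$$y^\top s=l\vartheta,\qquad (y-y')^\top(s-s')=0. \tag{4.2}$$

Taking $(y',s')=(e,e)$, we obtain

$$e^\top(y+s)=l+y^\top s. \tag{4.3}$$

The pair $(y,s)$ determines $\vartheta$ and then $u$. Counting equations shows that $\dim\mathcal L\ge l$, and (4.2) shows that $\dim\mathcal L\le l$.

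For $y,s\ge0$ with $y+s>0$, not necessarily in $\mathcal A$, consider the map

$$\mathcal L\to\mathbb R^l,\qquad (\Delta y,\Delta s)\mapsto s\Delta y+y\Delta s.$$

When it is invertible, let $H$ be the $2l\times l$ matrix of its inverse, and put

$$(\tilde y,\tilde s)=(e,e)+H(2ys-y-s),\qquad h=\frac{\tilde y-y-\tilde s+s}{y+s}.$$

Since $s\tilde y+y\tilde s=2ys$, we have

$$(\tilde y,\tilde s)=\big(y(1+h),\ s(1-h)\big)\in\mathcal A. \tag{4.4}$$

We also write $\omega=ys$ and, when $\omega>0$, $I=\ln(\max_i\omega_i/\min_i\omega_i)$.

**Lemma 3.** *(a) If $y,s>0$, then $H$ exists, and for every $(y',s')\in\mathcal A$*

$$\|h\|\le\exp(I/2)\,\big(\|y'/y-e\|+\|s'/s-e\|\big). \tag{4.5}$$

*(b) If $x_*,u_*$ are solutions of* (1.1), (1.2), *then $\mathcal A$ contains the point*

$$y_*=\tau_*(x_*,1),\qquad s_*=\tau_*(v_*,0),\qquad \tau_*=\frac{l}{1+\|x_*\|_1+\|v_*\|_1}.$$

*In the non-degenerate case this is the only non-negative point of $\mathcal A$ with $y^\top s=0$, and $H$ exists at every non-negative pair with the same zero components.*

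**Proof.** (a) If $s\Delta y+y\Delta s=0$, then $0=\Delta y^\top\Delta s=-\sum_i(s_i/y_i)\Delta y_i^2$. Hence $\Delta y=\Delta s=0$, and $H$ exists.

Put $a=y'/y-e$ and $a'=s'/s-e$. By (4.2) and (4.4),

$$\sum_i\omega_i(h_i-a_i)(h_i+a_i')=0.$$

Thus $h-(a-a')/2$ and $(a+a')/2$ have the same norm with weights $\omega_i$. The triangle inequality gives (4.5).

(b) The first assertion is checked by substitution, with $\vartheta=0$. Let the problem be non-degenerate, and let $\Delta\in\mathcal L$ vanish wherever $(y_*,s_*)$ does. Then $\Delta\vartheta=0$ by (4.2). The first two equations of (4.1) give $\Delta x=\Delta\tau\,x_*$ and $\Delta v=\Delta\tau\,v_*$, and (4.3) gives $\Delta\tau=0$. Hence $\Delta=0$, which proves that $H$ exists.

By (4.2), a non-negative point of $\mathcal A$ with $y^\top s=0$ satisfies $y^\top s_*+s^\top y_*=0$. It therefore differs from $(y_*,s_*)$ by a vector $\Delta$ of the kind just considered. □

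We now define the method. Let $\delta>0$ be a small absolute rational constant. Put $\varepsilon=\delta^2/\lceil\sqrt l\,\rceil$, and let $j$ be the least integer with $2^{-j}\le\varepsilon$. The function $\zeta(a)=1/(1+a^j)$ is at least $1-\varepsilon^2$ for $0\le a\le1/4$, and at most $\varepsilon^2$ for $a\ge4$.

The state is $z=(p,w)\in\mathbb R^{2l}$. For $y=p^2$ and $s=w^2$ we compute $H$, $h$, $\omega$ and

$$\mu=\frac{e^\top\omega}{l},\qquad \eta=\frac{\varepsilon}{l\|H\|_F^2},\qquad \alpha=\zeta\Big(\frac{\|h\|^2}{4\delta^2}\Big),\qquad \gamma=\zeta\Big(\frac{4\|h\|^2}{\delta^2}\Big),$$

$$\lambda=\gamma\Big[\varepsilon+(1-\varepsilon)\zeta\Big(\frac{4\mu}{\eta}\Big)\Big],\qquad f=\frac{\mu-\omega}{\mu+\omega+\eta}+(1-\gamma)\frac{1-\omega}{1+\omega},\qquad g=(1-\gamma)\frac{y-s}{y+s},$$

where $\|H\|_F$ is the Frobenius norm. The next state is

$$
\begin{aligned}
p^+&=p\,\Big(1+\frac{\alpha h}2\Big)\,\big(1+\varepsilon(f-g)\big)\Big(1-\frac{\lambda s}{y+s}\Big),\\
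w^+&=w\,\Big(1+\frac{\alpha h}2\Big)^{-1}\big(1+\varepsilon(f+g)\big)\Big(1-\frac{\lambda y}{y+s}\Big).
\end{aligned} \tag{4.6}
$$

The answer is $(\tilde x,\tilde u)/\tilde\tau$, taken from the solution of (4.1) corresponding to (4.4).

The factor containing $h$ is a Newton correction. The first term of $f$ equalizes the products $\omega_i$, and $\eta$ keeps its denominator positive at a non-degenerate solution. The terms containing $1-\gamma$ move $(y,s)$ towards $(e,e)$ when $h$ is large. The last factor reduces the products.

The method is rational. The matrix $H$ is found by inverting one square matrix $W$ of order $O(n)$. This can be done without pivoting through $(W^\top W)^{-1}W^\top$, so a step takes $O(n^3)$ arithmetic operations.

We always have $\alpha\|h\|\le2\delta$, $|f_i|\le2$, $|g_i|\le1$ and $0<\lambda\le1$. Hence, if $p$ and $w$ have no zero components, all the multipliers in (4.6) are positive. The iteration is then defined at every step, and no component changes sign.

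## 5. THE GLOBAL CONVERGENCE OF THE METHOD

In the following lemmas the states have no zero components. The constants in $O(\cdot)$ are absolute and independent of $\delta$, which is taken sufficiently small. Note that a vector with components $O(\varepsilon)$ has norm $O(\delta^2)$.

A state is *near* if $\|h\|\le\delta$, and *far* otherwise. A near state with $\mu\le\eta$ is *terminal*. The definitions give the following:

- at a near state, $\alpha\ge1-\varepsilon^2$, and if $\|h\|\le\delta/4$ then also $\gamma\ge1-\varepsilon^2$;
- at a far state, $\lambda\le\gamma\le\varepsilon^2$, and if $\|h\|\ge4\delta$ then also $\alpha\|h\|\le\varepsilon^2$;
- at a non-terminal state, $\lambda\le\varepsilon+\varepsilon^2$.

Put $\psi=\ln\omega$, $\varphi=\ln|p/w|$ and $\Omega=\|\psi\|_\infty$. From (4.6),

$$\psi^+\le\psi+4\varepsilon f-2\lambda. \tag{5.1}$$

At a non-terminal state we have, in each component,

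$$\psi^+=\psi+4\varepsilon f-2\lambda+O(\varepsilon^2), \tag{5.2}$$

$$\varphi^+=\varphi+2\ln(1+\alpha h/2)+\big[\lambda-2\varepsilon(1-\gamma)\big]\tanh\varphi+O(\varepsilon^2). \tag{5.3}$$

**Lemma 4.** *(a) Always $\max\psi^+\le\max\psi+4\varepsilon$. If $\|h\|\le\delta/4$, then $\max\psi^+\le\max\psi-\varepsilon$.*

*(b) At a non-terminal state, $I^+\le I+O(\varepsilon^2)$ and $\Omega^+\le\Omega+3\varepsilon$.*

*(c) At a far state, $\Omega^+\le\Omega-4\varepsilon\tanh(\Omega/2)+O(\varepsilon^2)$.*

*(d) At a near non-terminal state with $I\ge1/2$, we have $I^+\le I-\varepsilon/4$.*

**Proof.** We have $f_i=E(\psi_i)-(1-\gamma)\tanh(\psi_i/2)$, where

$$E(a)=\frac{\mu-\exp a}{\mu+\exp a+\eta}.$$

Both terms of $f_i$ are non-increasing functions of $\psi_i$, with Lipschitz constant at most $1/2$. Hence $\psi_i+4\varepsilon f_i$ is an increasing, non-expansive function of $\psi_i$. Also $E(\max\psi)\le0\le E(\min\psi)$. Assertions (a)–(c) follow by applying (5.1) and (5.2) to the largest and smallest components.

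In (d), $\eta<\mu$, and one of $\max\psi$, $\min\psi$ differs from $\ln\mu$ by at least $1/4$. Therefore $E(\min\psi)-E(\max\psi)\ge1/13$, and $I^+\le I-4\varepsilon/13+O(\varepsilon^2)$. □

For a starting point $(p_0,w_0)$ let

$$L_0=\ln(2l)+\max\big\{\|\ln|p_0|\|_\infty,\ \|\ln|w_0|\|_\infty\big\},\qquad L_1=L_0+\ln(1/\varepsilon).$$

**Lemma 5.** *Within $O(L_1/\varepsilon)$ steps the method reaches a state which is terminal, or is near and has $I\le1$. At the first such state, $\Omega=O(L_1)$.*

**Proof.** Consider the steps before such a state occurs. Each starts from a far state, or from a near non-terminal state with $I>1$. By Lemma 4, $\Omega+16I$ decreases by at least $\varepsilon/2$ at each step for as long as $\Omega\ge1/2$.

Once $\Omega<1/2$, we have $I<1$. The state is then far, and $\Omega^+\le(1-\varepsilon)\Omega+O(\varepsilon^2)<1/2$. Consequently $\Omega=O(L_1)$ throughout, and after $O(L_1/\varepsilon)$ steps all the states under consideration are far and satisfy

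$$\Omega=O(\varepsilon). \tag{5.4}$$

At that moment $\|\varphi\|_\infty=O(L_1)$. Indeed, if $\|h\|<4\delta$, then (4.3) and (4.4) give $y_i,s_i\le4l\exp\Omega$. Hence $\|\varphi\|_\infty=O(L_1)$ at that state and at the next. Every other step changes $\|\varphi\|_\infty$ by $O(\varepsilon)$, by (5.3).

Now assume (5.4), and suppose first that $\|h\|<4\delta$. For the point (4.4) we have $\tilde\omega=\omega(1-h^2)$ and $\tilde\varphi=\frac12\ln(\tilde y/\tilde s)=\varphi+\operatorname{artanh}h$. Identity (4.3) becomes

$$\sum_i4\sqrt{\tilde\omega_i}\,\sinh^2(\tilde\varphi_i/2)=\sum_i\big(1-\sqrt{\tilde\omega_i}\big)^2=O(\delta^4).$$

Thus

$$\|\varphi+h\|=O(\delta^2)\qquad\text{if }\|h\|<4\delta. \tag{5.5}$$

In particular, $\|\varphi\|>1$ implies $\|h\|\ge4\delta$. In that case (5.3) reads $\varphi^+=\varphi-2\varepsilon\tanh\varphi+O(\varepsilon^2)$. In $O(L_1/\varepsilon)$ such steps all components would become $O(\varepsilon)$. Hence $\|\varphi\|\le1$ is reached within this number of steps.

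Let $\|\varphi\|\le1$. By (4.5) with $(y',s')=(e,e)$, we have $\delta<\|h\|=O(\|\varphi\|+\delta^2)$, so

$$\delta=O(\|\varphi\|). \tag{5.6}$$

Put $\alpha'=\alpha$ if $\|h\|<4\delta$, and $\alpha'=0$ otherwise. By (5.3) and (5.5),

$$\big\|\varphi^+-(1-\alpha')\varphi+2\varepsilon\tanh\varphi\big\|=O\big((\alpha'+\varepsilon)\delta^2\big).$$

Since $3/4\le(\tanh a)/a\le1$ for $0<|a|\le1$, this and (5.6) give

$$\|\varphi^+\|\le\big(1-\alpha'/2-3\varepsilon/2\big)\|\varphi\|+O\big((\alpha'+\varepsilon)\delta\big)\|\varphi\|\le(1-\varepsilon)\|\varphi\|.$$

By (5.6), this can continue for only $O(\varepsilon^{-1}\ln(1/\delta))$ steps. □

**Lemma 6.** *If a state is near and non-terminal, and $I\le1$, then $I^+\le1$ and $\|h^+\|\le\delta/4$.*

**Proof.** The bound on $I^+$ follows from Lemma 4(b) and (d). By (4.4) and (4.6), the $i$th components of $\ln(y^+/\tilde y)$ and $\ln(s^+/\tilde s)$ are $O(h_i^2+\varepsilon)$. Applying (4.5) at the new state, with $(y',s')=(\tilde y,\tilde s)$, we obtain $\|h^+\|=O(\delta^2)\le\delta/4$. □

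**Lemma 7.** *Suppose that a terminal state is reached. Then $\mathcal A$ has exactly one non-negative point with $y^\top s=0$, and the pairs $(p_k^2,w_k^2)$ converge to it. At all later states $\|h\|\le\delta/4$. From the terminal state onwards, each component of $(\tilde y,\tilde s)$ is at least half of its limit. Every state lying over the limit point is a fixed point at which* (4.6) *is non-singular and has zero derivative.*

**Proof.** At the terminal state, denote the larger of $y_i,s_i$ by $X_i$ and the other by $S_i$. Keep this labelling at later states, and mark values at the terminal state by a superscript $0$.

Put $a=\|H^0\|_F$ and $m_0=\max\omega^0$. The inequality $\mu^0\le\eta^0$ gives $a^2m_0\le\varepsilon$. The equation for the $i$th column of $H^0$ gives $1\le2aX_i^0$. Therefore

$$X_i^0\ge\frac1{2a},\qquad S_i^0\le2am_0.$$

For $\Delta\in\mathcal L$ it follows that

$$\|\Delta\|\le a\|S^0\Delta X+X^0\Delta S\|\le2\varepsilon\|\Delta\|+a\|X^0\Delta S\|.$$

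Hence $\|\Delta\|\le2a\|X^0\Delta S\|$. Thus $\mathcal A$ is a graph,

$$X=X^*+MS,\qquad \|MD(X^0)^{-1}\|\le2a, \tag{5.7}$$

where $D(X)$ is the diagonal matrix with diagonal $X$.

Consider any state with

$$X\ge X^0/2,\qquad \max\omega\le2m_0. \tag{5.8}$$

Put $\bar h_i=h_i$ if $X_i=y_i$, and $\bar h_i=-h_i$ otherwise. By (4.4) and (5.7),

$$\bar h=X^*/X-e+\bar M(e-\bar h),\qquad \bar M=D(X)^{-1}MD(X)^{-1}D(\omega). \tag{5.9}$$

Both $\|\bar M\|$ and $\|S/X\|_\infty$ are at most $16a^2\max\omega\le32\varepsilon$.

If the state is also near, (5.9) shows that $X^*>0$ and

$$\|\ln(X^*/X)-\bar h\|=O(\delta^2).$$

This applies in particular to the terminal state, so $\|\ln(X^*/X^0)\|=O(\delta)$. On the other hand, (4.6) and the bound on $S/X$ give $\|\ln(X^+/X)-\bar h\|=O(\delta^2)$. Therefore

$$\|\ln(X^+/X^*)\|=O(\delta^2). \tag{5.10}$$

We now argue by induction. By (5.10), $X^+\ge X^0/2$. By Lemma 4(a), $\max\omega$ grows by at most the factor $\exp(4\varepsilon)$ at the first step, and decreases at every step with $\|h\|\le\delta/4$. Thus (5.8) holds at the next state, and (5.9), (5.10) give $\|h^+\|=O(\delta^2)\le\delta/4$.

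It follows that $\omega$, $S$ and $\bar M$ tend to zero. By (5.7), $H$ exists whenever $S=0$ and $X>0$, so it is bounded along the sequence. Hence $\eta$ is bounded away from zero, and the first term of $f$ tends to zero.

Since $1-\gamma\le4\|h\|^2/\delta^2$, the terms containing $1-\gamma$ change $\ln X$ by a vector of norm $O(\|h\|^2)$. For $R=\|\ln(X/X^*)\|$, equations (4.6) and (5.9) now give

$$R^+\le O(R^2+\varepsilon^2R)+o(1)\le R/2+o(1).$$

Thus $X\to X^*$. The estimates above also give $X(1+\bar h)\ge X^*/2$.

Any non-negative point $(X',S')\in\mathcal A$ with $X'^\top S'=0$ has $X^{*\top}S'=0$ by (4.2). So $S'=0$, and $X'=X^*$ by (5.7). This proves uniqueness.

At a state lying over $(X^*,0)$ we have $h=0$, $\eta>0$ and $\alpha=\gamma=\lambda=1$. No denominator in (4.6) vanishes, and the state is fixed. A zero coordinate is multiplied by a factor which vanishes there, so its new value is of second order. The other coordinates depend on the zero coordinates only through their squares.

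Finally, for $S=0$ we have $\bar h=X^*/X-e$, while $1-\alpha$ and $1-\gamma$ vanish to at least second order at $X^*$. Hence $\ln(X^+/X^*)$ also vanishes to second order, and the whole derivative is zero. □

**Theorem 4.** *There are absolute constants $\delta>0$ and $C$ with the following properties. Let method* (4.6) *be started at any point of $\mathbb R^{2n+2}$ with non-zero components.*

*(a) Suppose that* (1.1), (1.2) *have solutions $x_*,u_*$, possibly degenerate, and let $0<\xi<1$. For all*

$$k\ge C\sqrt n\,\Big[L_0+\ln\frac{1+\|x_*\|_1+\|v_*\|_1}{\xi}\Big]$$

*the answer is defined and satisfies, with some $0<\xi_k\le\xi$,*

$$x_k>0,\qquad Ax_k=b-\xi_k\bar b,\qquad A^\top u_k<c-\xi_k\bar c,\qquad c^\top x_k-b^\top u_k<\xi_k\bar c_0. \tag{5.11}$$

*(b) If the problem is non-degenerate, the method has exactly $2^{n+1}$ limit states, all with $\rho=0$. The sequence $(p_k,w_k)$ converges to one of them at a quadratic rate.*

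*(c) The method has no false limit states, whether or not the problem is solvable.*

**Proof.** Fix $\delta$ so that Lemmas 4–7 hold. By Lemmas 5–7, after $O(\sqrt nL_0)$ steps every state has $\|h\|\le\delta/4$. Moreover, either it has $I\le1$, or a terminal state has already been reached. For these states $\tilde y,\tilde s>0$, and Lemma 4(a) gives

$$0<\tilde\vartheta_k\le\max_i(\omega_k)_i\le\exp\big(O(L_0)-\varepsilon k\big). \tag{5.12}$$

This does not require solvability.

(a) We bound $\tilde\tau$ from below. By (4.2),

$$\tau_*\tilde\kappa\le y_*^\top\tilde s+s_*^\top\tilde y=l\tilde\vartheta.$$

If $I\le1$, then $\tilde\tau\tilde\kappa\ge\tilde\vartheta/3$, and so $\tilde\tau\ge\tau_*/(3l)$. From a terminal state onwards, $\tilde\tau\ge\tau_*/2$ by Lemma 7. In both cases

$$\xi_k=\tilde\vartheta_k/\tilde\tau_k\le3\big(1+\|x_*\|_1+\|v_*\|_1\big)\tilde\vartheta_k.$$

Dividing (4.1) by $\tilde\tau_k$ gives (5.11), and (5.12) gives the number of steps.

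(b) Suppose that no terminal state occurs. By (4.3), (5.12) and Lemma 3(b), $(\tilde y_k,\tilde s_k)\to(y_*,s_*)$. By (4.4), the pairs $(y_k,s_k)$ are bounded, and all their limit points have the same zero components as $(y_*,s_*)$. Lemma 3(b) then shows that $H$ is bounded. Thus $\eta$ is bounded away from zero while $\mu\to0$, so a terminal state does occur.

By Lemma 7, the sequence converges to a state lying over $(y_*,s_*)$. The convergence is quadratic, since the map is analytic there and has zero derivative. The pair $(y_*,s_*)$ has $l$ positive components, so there are $2^l$ such states. Each is a limit state, because $\tau_*>0$. There are no others, since any limit state attracts an open set, and hence some starting point with non-zero components.

(c) For the same reason, every limit state is the limit of a sequence satisfying (5.12). By continuity, $\tilde y,\tilde s\ge0$ and $\tilde\vartheta=0$ there. Regularity gives $\tilde\tau\ne0$. By (4.1) and (4.2), the answer is a feasible complementary pair, and is therefore optimal. □

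Comparisons can be exchanged for limit states at the rate given by Theorem 1. After each step, for $r\le n$ chosen indices $i$, change the signs of both $p_i$ and $w_i$ if $p_i+w_i<0$. The squares, and hence the answers, are unchanged, and the tested numbers are non-zero at the limit of a non-degenerate problem. The resulting method has the convergence properties of Theorem 4 and exactly $2^{n+1-r}$ limit states on each such problem, against the lower bound $2^{n-r}$.
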